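# Exact joint eigenvalue densities of pseudo-Hermitian random matrices are Calogero wave packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time reversal, transposition symmetry and pseudo-Hermiticity generate ten classes of non-Hermitian matrices. We determine the normalized joint eigenvalue densities of the Gaussian ensembles in the five pseudo-Hermitian classes, for every size, signature and number of real eigenvalues. This completes the solution of the ten classes. Up to Vandermonde factors, each density is a finite sum of Gaussian wave packets of Calogero scattering states. We also solve the product of two independent Gaussian orthogonal, unitary or symplectic matrices. Both results start from a formula that holds in all 38 symmetry classes on one sector of the spectrum, the principal sector. For the ensembles above, we reach all other sectors by continuation through exceptional points.

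*Introduction.—* Most exact results on level statistics start from the joint eigenvalue densities of Dyson's ensembles [1]. Non-Hermitian matrices have 38 symmetry classes [2], and their densities have been found one class at a time.

Pseudo-Hermiticity, $H^\dagger=\eta H\eta^{-1}$ with an indefinite metric $\eta$, is the symmetry of $\mathcal{PT}$-symmetric systems [3]. It allows real eigenvalues and conjugate pairs, which turn into each other at exceptional points. With time reversal and transposition symmetry it generates ten classes [4]. Three are Ginibre's [5,6]. Xiao, Chen and Ryu recently solved two more, the complex symmetric and complex self-dual classes [7]. They identified the densities with Calogero scattering states and announced work on further classes.

The other five classes are pseudo-Hermitian. They have been studied numerically [4], through the large-size mean density [8], and exactly for two eigenvalues [4,9]. The method of Ref. [7] does not apply to them. It needs $\bar H$ to be constant under holomorphic derivatives, whereas here $\bar H$ is a linear function of $H$. Moreover, the spectra fall into sectors with different numbers of real eigenvalues, and the density is not analytic between sectors.

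In this Letter we solve all five classes. The scattering states of Ref. [7] reappear in a superposition whose amplitude is fixed by the Hermitian part of the matrix.

There are precedents in the cases without Calogero interaction. For Lie algebras, which include class A$+\eta$, the real-spectrum formula can be deduced from the orbit projection formula of Duflo, Heckman and Vergne [10], and relations between sectors go back to Harish-Chandra [11]. For a definite metric and integer coupling, our formula reduces to a Gaussian integral of Baker–Akhiezer functions of the kind studied in Ref. [12]. Our contribution is the interacting indefinite case.

*Tenfold way and exact solution.—* We use the Gaussian law

$$dP\propto e^{-\|H\|^2/2}dH,\qquad \|H\|^2=\operatorname{Tr}(H^\dagger H)/\kappa, \tag{1}$$

where $\kappa$ is the Kramers degeneracy. There are $N$ distinct eigenvalues. Let $\eta=\operatorname{diag}(1_p,-1_q)$ with $p+q=N$, and let $J$ be the standard symplectic matrix. In the notation of Ref. [4], the classes are as follows.

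| Class | Matrices | $\beta=2k$ |
|---|---|---|
| AI$+\eta_+$ | $\eta M$, $M$ real symmetric | 1 |
| A$+\eta$ | $\eta M$, $M$ complex Hermitian | 2 |
| AII$+\eta_+$ | $\eta M$, $M$ quaternion Hermitian | 4 |
| AI$+\eta_-$ | $H=\bar H=JH^{\mathrm T}J^{-1}$ | 4 |
| AII$+\eta_-$ | $H=H^{\mathrm T}=J\bar HJ^{-1}$ | 1 |

Let $\Psi_k(z,\mathbf p)\sim e^{i\mathbf p\cdot z}$ be the asymptotically free eigenfunction of

$$\mathcal H=-\sum_j\partial_{z_j}^2+\sum_{i<j}\frac{2k(k-1)}{(z_i-z_j)^2}. \tag{2}$$

Section S2 defines it precisely for distinct $z_j$ with nonincreasing real parts. The *wave packet* with amplitude $w$ is

$$\Phi[w](z)=e^{z\cdot z/2}\int_{\mathbb R^N}\frac{d^Nb}{\pi^{N/2}}\;e^{a\cdot a}\,w(a)\,\Psi_k(z,2ia),\qquad a=\xi+ib. \tag{3}$$

The dot product is bilinear. For the amplitudes below, the integral converges absolutely and does not depend on the choice of $\xi_1>\dots>\xi_N$. We put

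$$\Delta(z)=\prod_{i<j}(z_i-z_j),\qquad \mathcal N_p=(2\pi)^{-p/2}\prod_{j=1}^p\frac{\Gamma(k)}{\Gamma(jk)}.$$

Powers of products are taken factor by factor, with principal branches.

A real eigenvalue of $\eta M$ with eigenvector $v$ has the Krein sign $\epsilon=\operatorname{sgn}v^\dagger\eta v$. To a nonreal eigenvalue we assign the sign of its imaginary part. There are then $p$ plus signs and $q$ minus signs.

An *arrangement* is a listing of the spectrum by nonincreasing real part. A generic spectrum with $m$ conjugate pairs has $2^m$ arrangements. Densities refer to unordered spectra, with measure $dx$ for each real eigenvalue and $d^2z$ for each eigenvalue in the upper half-plane.

**Theorem 1.** (a) For $H=\eta M$ and $\beta=1,2,4$, the joint density of the eigenvalues and their Krein signs is

$$\rho=2^{m-kpq}\,\mathcal N_p\mathcal N_q\,|\Delta|\sum_{\text{arrangements}}\Delta(z)^{k-1}\;\Phi\Big[\prod_{i<j}(a_i-a_j)^{k\epsilon_i\epsilon_j}\Big](z). \tag{4}$$

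(b) In class AI$+\eta_-$, where $k=2$,

$$\rho=\frac{2^{-N(N-1)/2}}{(2\pi)^{N/2}\prod_{j<N}j!}\;|\Delta|\sum_{\text{arrangements}}\Delta(z)\,\Phi[1](z). \tag{5}$$

(c) In class AII$+\eta_-$ there are almost surely $n=N/2$ conjugate pairs. Order them by $\operatorname{Im}z_1>\dots>\operatorname{Im}z_n>0$, and put $\zeta=-i(z_1,\dots,z_n,\bar z_n,\dots,\bar z_1)$. Then

$$\rho=\frac{(2/\pi)^n}{\prod_{j<n}j!}\,|\Delta(\zeta)|^{1/2}e^{\zeta\cdot\zeta/2}\int_{\mathbb R^n}d^nb\;e^{a\cdot a}\prod_j s_j^{1/2}\;\Psi_{1/2}(\zeta,2ia), \tag{6}$$

where $a=(s_1,\dots,s_n,-s_n,\dots,-s_1)$, $s=\xi+ib$ and $\xi_1>\dots>\xi_n>0$.

The amplitude in Eq. (4) is a logarithmic gas in momentum space, with the Krein signs as charges. For $k=2$, the scattering state is a plane wave times a rational function [7,13]. Each wave packet is then a Gaussian average of a rational function.

*Beyond the tenfold way.—* The metric may itself be random. Let $M_1,M_2$ be independent $N\times N$ Hermitian matrices with law (1), both real, both complex or both quaternionic. Write the eigenvalues of $2M_1M_2$ as $u_j=z_j^2$ with $\operatorname{Re}z_j\ge0$. A positive $u_j$ has the sign of $v^\dagger M_2v$, and a nonreal $z_j$ has the sign of its imaginary part.

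An arrangement of the $z_j$ now includes a choice $z_j=\pm i|u_j|^{1/2}$ for each negative $u_j$. These entries are listed last, by increasing modulus. We use Eq. (3) with $\xi_N>0$ and with the scattering state of

$$\mathcal H+\sum_{i<j}\frac{2k(k-1)}{(z_i+z_j)^2}-\sum_j\frac1{4z_j^2}.$$

**Theorem 2.** For $\beta=1,2,4$, suppose the $u_j$ include $m$ conjugate pairs. The joint density of the $u_j$ and of the signs of the positive ones is

$$\begin{aligned}\rho&=c\,2^m|\Delta(u)|\sum_{\text{arrangements}}\ \prod_{i<j}(z_i-z_j)^{k-1}(z_i+z_j)^{k-1}\prod_jz_j^{-1/2}\;\Phi[w](z),\\ w(a)&=\prod_{i<j}(a_i-a_j)^{k\epsilon_i\epsilon_j}(a_i+a_j)^{-k\epsilon_i\epsilon_j}\prod_ja_j^{-1/2},\end{aligned} \tag{7}$$

with $c=2^{-[3N+kN(N-1)]/2}\mathcal N_N$.

Both theorems start from a general formula. Let $V$ be a real vector space of matrices that is closed under the adjoint and under double commutators. Each of the 38 classes is such a space, for any block sizes and signatures. Split $V=V_+\oplus V_-$ into Hermitian and anti-Hermitian parts. Put $A\cdot B=\operatorname{Re}\operatorname{Tr}(AB)/\kappa$, where $\kappa>0$ is now arbitrary. The group $G$ generated by $\exp[V,V]$ acts on $V$ by conjugation.

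Choose a maximal commuting subspace $\mathfrak a\subset V_+$, and extend it to a maximal commuting subspace $\mathfrak c=\mathfrak a\oplus\mathfrak b$ of $V$ with $\mathfrak b\subset V_-$. The conjugates of the points $z=X+Y$, with $X\in\mathfrak a$ and $Y\in\mathfrak b$, form the *principal sector*. If $\mathfrak b=0$, this is the set of matrices with real spectrum, up to a null set. If $V$ is a complex vector space, it has full measure.

The nonzero eigenvalues of $[z,[z,\cdot\,]]$ on $V\otimes\mathbb C$ are squares of linear functions, the roots. Let $\Sigma$ contain one root $\alpha$ from each line of roots, and let $2k_\alpha$ be the total multiplicity of the eigenvalues proportional to $\alpha^2$. Define

$$\Pi=\prod_{\alpha\in\Sigma}\alpha^{k_\alpha},\qquad \mathcal H=-\partial_z\cdot\partial_z+\sum_{\alpha\in\Sigma}k_\alpha(k_\alpha-1)\frac{\alpha\cdot\alpha}{\alpha(z)^2}. \tag{8}$$

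Let $\Sigma_0\subset\Sigma$ be the roots that vanish on $\mathfrak a$, and $\Pi_0$ the corresponding factor of $\Pi$.

For $a\in\mathfrak a$, write the nonzero eigenvalues of $[a,[a,\cdot\,]]$ as $\gamma(a)^2$, with multiplicities $m_\gamma^\pm$ on $V_\pm$. The hyperplanes $\gamma=0$ cut $\mathfrak a$ into chambers. Given a chamber $C$, take each $\gamma$ positive on it. Define $\Phi$ by Eq. (3), with $\xi\in C$, $b\in\mathfrak a$, and $N$ replaced by $\dim\mathfrak a$. The scattering state is that of Section S2, normalized by $\Psi(z,ia)\sim|\Pi_0(z)|e^{-z\cdot a}$.

**Theorem 3.** For every such $V$, the density of $G$-orbits in the principal sector under the law (1) is

$$\rho(z)=c\,|\Pi(z)|\;\Phi\Big[\prod_\gamma\gamma(a)^{(m_\gamma^+-m_\gamma^-)/2}\Big](z),\qquad z\in C+\mathfrak b. \tag{9}$$

The constant $c>0$ does not depend on $C$.

*Differential equation for the density.—* Let $\Box$ be the Laplacian of the indefinite form $H\cdot H$. The Gaussian $\Omega=e^{-\|H\|^2/2}$ satisfies $(-\Box+H\cdot H)\Omega=E\Omega$, where $E=\dim V_+-\dim V_-$. Integrating over orbits gives, in every sector,

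$$(\mathcal H+z\cdot z)\psi=E\psi,\qquad \psi=\rho/|\Pi|. \tag{10}$$

This is the trapped Calogero model. Hermitian ensembles give its ground state. In the real sector of an indefinite metric, $E$ lies below the ground-state energy.

*Solution by Borel summation and continuation.—* Equation (10) has infinitely many solutions. In the principal sector, however, it determines the expansion of $\psi$ at large separations from the leading term. Both sides of Eq. (9) are Laplace transforms of analytic functions, so equal expansions force exact equality. This is the familiar Borel summability of saddle-point integrals [14].

Near an exceptional point, the colliding block has eigenvalues $x\pm\sqrt Q$, where $Q$ is an indefinite quadratic form. In Theorems 1(a), 1(b) and 2, this form has an odd number of positive directions. The two halves of the quadric $Q=y^2$, continued to $y\to\pm iy$, then join to form the quadric $Q=-y^2$. A uniqueness theorem for Fuchsian equations [15] makes this local relation global. Each crossing doubles the number of terms, which produces the sum over arrangements. The Supplemental Material contains the proofs.

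*Two-component gas.—* Take a real spectrum of $\eta M$ and scale all its differences $x_{ij}=x_i-x_j$ by a large factor $R$. The recursion (S9) gives

$$\rho\propto e^{-x\cdot x/2}\prod_{\substack{i<j\\ \epsilon_i=\epsilon_j}}|x_{ij}|^\beta\Bigg[1-\sum_{\substack{i<j\\ \epsilon_i\ne\epsilon_j}}\frac{k}{x_{ij}^2}-\sum_{\substack{i<j,\ l\\ \epsilon_i=\epsilon_j\ne\epsilon_l}}\frac{k^2}{x_{il}x_{jl}}+O(R^{-4})\Bigg]. \tag{11}$$

To leading order, the two Krein species are independent Dyson gases. Their coupling contains a three-body term of the same order as the pair term.

*Summary and outlook.—* With Refs. [5–7], Theorem 1 gives the Gaussian joint densities in all ten classes of Ref. [4]. Theorem 2 adds products of two Wigner–Dyson matrices, and Theorem 3 gives the principal sector of every class.

We do not determine the other sectors of the remaining classes. Some of them require crossing a quadric with an even number of positive directions, where our continuation rule fails. We also leave open the large-$N$ limits of these formulas.

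## End Matter

### Appendix A: Two eigenvalues

For $N=2$ and $\tau=(z_1-z_2)(a_1-a_2)/2$,

$$\Psi_k(z,ia)=e^{-(z_1+z_2)(a_1+a_2)/2}\sqrt{2\tau/\pi}\,K_{k-1/2}(\tau).$$

Write the spectrum as $x\pm y$ or $x\pm iy$, with $y>0$. For $\beta=1$ and $p=q=1$, Eq. (4) gives

$$\rho_{\rm real}=\frac{y\,e^{-x^2}K_0(y^2)}{2\pi^{3/2}},\qquad \rho_{\rm complex}=\frac{2y\,e^{-x^2}K_0(y^2)}{\pi^{3/2}}.$$

The first formula holds for each of the two orders of the signs. Real and complex spectra each have probability $1/2$.

Equation (5) gives

$$\rho_{\rm real}=\frac{y\,e^{-x^2-y^2}}{2\pi}\Big[2y+\sqrt{\tfrac\pi2}\,e^{2y^2}\operatorname{erfc}(\sqrt2y)\Big],\qquad \rho_{\rm complex}=\frac{y\,e^{-x^2-y^2}}{\sqrt{2\pi}}.$$

After rescaling, these are the split-quaternionic densities of Ref. [9], including the probability $2^{-3/2}$ of a complex spectrum.

## Supplemental Material

Section S1 treats orbit integrals, and Section S2 constructs the scattering states. Section S3 proves Theorem 3 and computes the constants. Section S4 completes the proofs of Theorems 1 and 2. In estimates, $c$ is a constant that may change from line to line.

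### S1. From the matrix measure to the Calogero equation

Write $gH$ for $gHg^{-1}$. Split $\mathfrak g=[V,V]=\mathfrak k\oplus\mathfrak p$ into anti-Hermitian and Hermitian parts, and let $K=\exp\mathfrak k$. The space $V$ is the tangent space of a reductive symmetric space, so the following standard facts apply [16].

1. Almost every $H$ is conjugate to a regular point $z$, one where no root vanishes, in one of finitely many Cartan subspaces $\mathfrak c$. These may be chosen closed under the adjoint, so that their elements are normal.
2. The roots form a root system, and $k_\alpha$ is invariant under its Weyl group $W$.
3. If $T$ is the centralizer of $\mathfrak c$ in $G$, then $dH\propto|\Pi(z)|^2\,dz\,dg$, with $dg$ the invariant measure on $G/T$. On invariant functions, $\Box$ acts as $-|\Pi|^{-1}\mathcal H|\Pi|$.
4. Let $\mathfrak p'\subset\mathfrak p$ be the orthogonal complement of the Lie algebra of $T$. The decomposition $G=K\exp(\mathfrak p')T$ identifies $G/T$ analytically with a vector bundle over $KT/T$ with fiber $\mathfrak p'$.

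Call $z$ *admissible* if it is regular, or if $\mathfrak c$ is principal and $z\in C+\mathfrak b$. For admissible $z$, we have $[B,z]\ne0$ for every nonzero $B\in\mathfrak p'$.

This is clear for regular $z$. In the second case, a Hermitian $B$ that commutes with $z$ also commutes with $X$, and hence with $\mathfrak a$. Let $V_0$ be the centralizer of $\mathfrak a$ in $V_-$. For $Y'\in V_0$, the matrix $[B,Y']$ is Hermitian, commutes with $\mathfrak a$, and is orthogonal to $\mathfrak a$. It therefore vanishes, so $B$ centralizes $\mathfrak c$. The same argument shows that the centralizer $L$ of $\mathfrak a$ acts on $V_0$ through the compact group $K\cap L$.

Define

$$S_z(g)=\tfrac12\big(\|gz\|^2-\|z\|^2\big). \tag{S1}$$

The function $\|e^{tB}z\|^2$ is a positive combination of real exponentials in $t$. Its derivative vanishes at $t=0$ because $z$ is normal, and it is strictly convex if $[B,z]\neq0$. Thus, for admissible $z$, the function $S_z$ has a nondegenerate minimum along $KT/T$ and has positive derivative along each ray of each fiber. It is proper, locally uniformly in $z$.

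The orbit maps are semialgebraic. Properness therefore implies that $\|gz'\|$ is polynomially bounded by $\|gz\|$ for each $z'\in\mathfrak c$, and that volumes grow polynomially. Hence, for a Schwartz function $\phi$,

$$I_\phi(z)=\int_{G/T}\phi(gz)\,dg$$

is smooth at admissible points and may be differentiated under the integral. The orbit density is proportional to $|\Pi|^2I_\Omega$.

**Lemma 1.** The function $I_\Omega$ is real analytic at admissible points, and $\psi=|\Pi|I_\Omega$ solves Eq. (10) at regular points.

*Proof.* We adapt an argument of Harish-Chandra [11]. Put $\bar\phi(gz)=I_\phi(z)$. This is a smooth invariant function on an open subset of $V$. Near nonregular points, smoothness follows by writing it on the transversal $C+V_0$ as $\int_{G/L}\int_{K\cap L}\phi(glv)\,dl\,dg$.

Integrate $\Box\phi$ against invariant test functions. The radial part of $\Box$ is symmetric for the weight $|\Pi|^2$, so $\overline{\Box\phi}=\Box\bar\phi$ at regular points. By continuity this holds at all admissible points. Equation (10) follows.

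Averaging also commutes with multiplication by an invariant polynomial $\mathsf q$. If $\mathsf q$ is homogeneous of degree $\ell$, then $\mathsf q(\nabla)=(\operatorname{ad}\Box)^\ell\mathsf q/(2^\ell\ell!)$. So averaging commutes with $\mathsf q(\nabla)$.

Choose $\mathsf q(H)=\sum_j|\operatorname{Tr}H^j|^{\ell/j}$, where $j$ runs up to the matrix size and every $2j$ divides $\ell$. This polynomial is nonnegative and vanishes only on nilpotent matrices. The series

$$\Theta(t)=\sum_{j\ge0}\frac{t^{\ell j}}{(\ell j)!}\big(-\mathsf q(\nabla)\big)^j\Omega$$

converges in Schwartz space, as one sees by Fourier transformation. Let $\mathcal L_B$ be the vector fields of a basis of $\mathfrak g$. Then

$$\Big(\partial_t^\ell+\mathsf q(\nabla)+\sum_B\mathcal L_B^\ell\Big)\bar\Theta=0.$$

A characteristic covector of this operator has no $t$ component, and its $V$ component is nilpotent and commutes with $H$. The centralizer in $V$ of an admissible point consists of normal matrices, so this covector is zero. The operator is therefore elliptic, with analytic coefficients. Hence $\bar\Theta$ is analytic, and so is $\bar\Theta(0)=\bar\Omega$. ∎

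### S2. The scattering states

Let $\mathfrak c$ be principal. We work in $\mathfrak c\otimes\mathbb C$, where $W$ acts by real reflections on $\mathfrak a\oplus i\mathfrak b$. Take the roots outside $\Sigma_0$ positive on $C$, and let $W_0$ be generated by the reflections in $\Sigma_0$.

For $a\in C+i\mathfrak a$, consider vectors $F=\sum F_\sigma e_\sigma$ indexed by $\sigma\in W/W_0$. The reflections $s_\alpha$ permute the basis, and we put $A(v)e_\sigma=(v\cdot\sigma a)e_\sigma$. The Knizhnik–Zamolodchikov system

$$dF=\Big[-A(dz)+\sum_\alpha k_\alpha s_\alpha\,d\log\alpha(z)\Big]F \tag{S2}$$

is flat. For each solution, $\Psi=\sum_\sigma F_\sigma$ is a joint eigenfunction of the Calogero integrals, with $\mathcal H\Psi=-(a\cdot a)\Psi$ [17]. The scattering state comes from the solution that decays fastest along $C$.

Put $U_\sigma=z\cdot(a-\sigma a)$ and $\theta=\min_{\sigma\ne1}\operatorname{Re}U_\sigma$. For $z\in C$ we have $\theta>0$, because $z$ and $\operatorname{Re}a$ lie in the same open face of a Weyl chamber.

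**Lemma 2.** There is an eigenfunction $\Psi=\Pi_0\hat\Psi$ with the following properties.

(a) Where $\theta>0$, and for $\lambda>0$,

$$\hat\Psi(\lambda z,ia)=\hat\Psi(z,i\lambda a)=e^{-\lambda z\cdot a}\,\lambda\int_0^\infty e^{-\lambda t}h(t;z,a)\,dt. \tag{S3}$$

Here $h$ is holomorphic in $(z,a)$ and jointly analytic for $t\ge0$. It satisfies $h(0)=1$ and $|h|\le c(1+t/\theta)^c$.

(b) The function $\hat\Psi$ continues holomorphically to all $z$ such that $\operatorname{Re}\alpha(z)\ge0$ and $\alpha(z)\ne0$ for $\alpha\notin\Sigma_0$. There $|\hat\Psi|\le ce^{c|a|}$, locally uniformly in $z$ and $\operatorname{Re}a$.

On real points of $\mathfrak c$ we replace $\Pi_0$ by $|\Pi_0|$, which differs from it by a locally constant phase.

*Proof.* Put $F(\lambda z)=\Pi_0(\lambda z)e^{-\lambda z\cdot a}y(\lambda)$. The radial part of Eq. (S2) is

$$y'=(U+\Lambda/\lambda)y,\qquad U=\operatorname{diag}(U_\sigma),\qquad \Lambda=\sum_{\alpha\in\Sigma}k_\alpha s_\alpha-\sum_{\alpha\in\Sigma_0}k_\alpha. \tag{S4}$$

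Note that $U_1=0$ and $\Lambda_{11}=0$. As in the classical Laplace method for such systems [18], $y=\lambda\int_0^\infty e^{-\lambda t}f(t)\,dt$ is a solution provided that

$$(t+U)f'=-\Lambda f,\qquad f(0)=e_1.$$

For $f=\sum f_jt^j$, this reads $(j+1)Uf_{j+1}=-(j+\Lambda)f_j$. The rows $\sigma\ne1$ determine those components of $f_{j+1}$. The first row at the next order determines the remaining component. Thus $|f_{j+1}|\le c|f_j|/\theta$, and the series converges for $|t|<\theta/c$.

For $t>0$ the equation is nonsingular and $|f'|\le\|\Lambda\||f|/t$. Hence $h=\sum_\sigma f_\sigma$ has the properties in (a), and $y=e_1+O(1/\lambda)$.

Next, a bounded solution of Eq. (S4) whose first component tends to zero must vanish. Indeed, let $M(\lambda)=\sup_{\lambda'\ge\lambda}|y(\lambda')|$. Boundedness gives, for $\sigma\neq1$,

$$y_\sigma(\lambda)=-\int_\lambda^\infty e^{U_\sigma(\lambda-\lambda')}(\Lambda y)_\sigma\frac{d\lambda'}{\lambda'}=O(M/\lambda).$$

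Then $y_1'=O(M/\lambda^2)$, so $y_1=O(M/\lambda)$. Thus $M\le cM/\lambda$, which forces $y=0$.

Let $\nabla_v$ be the covariant derivative of Eq. (S2) in a constant direction $v$. By flatness, $\lambda(\nabla_vF)(\lambda z)$ solves the radial equation. After removal of the scalar prefactor, it is bounded and its first component is $O(1/\lambda)$. It therefore vanishes, and $F$ solves the full system.

For (b), continue $F/\Pi_0$ along the segment $X+t(z-X)$, with $X\in C$. A root in $\Sigma_0$ contributes $k_\alpha(s_\alpha-1)/t$ to the equation. All other coefficients are holomorphic in $z$ and of size $O(1+|a|)$. Part (a) applies for $t$ up to a small multiple of $1/(1+|a|)$, and Gronwall's inequality gives the bound at $t=1$. The result does not depend on $X$, since the domain $\operatorname{Re}\alpha>0$, $\alpha\notin\Sigma_0$, is convex. ∎

By (b), the wave packets converge absolutely, and $\Phi/\Pi_0$ is holomorphic in $z$. Cauchy's theorem shows that they do not depend on $\xi$.

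### S3. The principal sector

#### A common equation

Let $w$ be the amplitude in Eq. (9). Put $\mu=\deg w$, $n=\dim\mathfrak a$ and $d=\sum_\gamma m_\gamma^-$. We must show that

$$u=|\Pi/\Pi_0|\,e^{-z\cdot z/2}I_\Omega(z),\qquad \tilde u=\pi^{-n/2}\int_{\mathfrak a}e^{a\cdot a}w(a)\hat\Psi(z,2ia)\,db$$

are proportional. Both are analytic on $C+\mathfrak b$, by Lemmas 1 and 2.

Let $\hat{\mathcal H}=\Pi_0^{-1}\mathcal H\Pi_0$, and let $\mathcal E=\mathcal E_X+\mathcal E_Y$ be the Euler operator. We claim that both functions solve

$$(-\hat{\mathcal H}+2\mathcal E+2n+2\mu)u=0. \tag{S5}$$

For $u$, this is Eq. (10) rewritten. To see it directly, note that $e^{-H\cdot H/2}\Omega=e^{-\|H_+\|^2}$ is annihilated by $\Box+2\mathcal E+2\dim V_+$, and that $\dim V_+-\deg(\Pi/\Pi_0)=n+\mu$.

For $\tilde u$, the operator $-\hat{\mathcal H}$ inserts a factor $4a\cdot a$ in the integral. By Eq. (S3), the Euler operators in $z$ and in $a$ agree on $\hat\Psi$. After integration by parts, $\mathcal E$ therefore inserts $-(2a\cdot a+n+\mu)$. This proves the claim.

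Define $v(\lambda,z)=\lambda^{-\mu/2}e^{\lambda\|X\|^2}u(\sqrt\lambda z)$, and define $\tilde v$ likewise. Equation (S5) becomes

$$4\lambda(\mathcal E_Y-\lambda\partial_\lambda)v=\hat{\mathcal H}v. \tag{S6}$$

#### Both sides are Borel sums

Let $\mathcal B$ be the set of functions $\lambda^j\int_0^\infty e^{-\lambda t}A(t)\,dt$, where $j$ is an integer, $A$ is real analytic on the closed half-line, and the integral converges absolutely for $\lambda>0$. Replacing $A$ by its primitive raises $j$, so $\mathcal B$ is a vector space.

It contains $\lambda^\nu\int_0^\infty e^{-\lambda t}t^{\nu-1}A(t)\,dt$ whenever $2\nu$ is a positive integer. For odd $2\nu$, this follows by convolving with $t^{-1/2}$. By Watson's lemma and analyticity, an element of $\mathcal B$ that decays faster than every power of $\lambda$ is zero.

We show that every Taylor coefficient of $v$ and of $\tilde v$ at $Y=0$ lies in $\mathcal B$. First,

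$$v=\lambda^{d/2}|\Pi/\Pi_0|(z)\int_{G/T}e^{-\lambda S_z(g)}dg. \tag{S7}$$

The fiber $\mathfrak p'$ has dimension $d$. If $d=0$, the coefficients are constant in $\lambda$, so assume $d>0$. The function $S_z$ vanishes to second order on $KT/T$ for every $z$. Each Taylor coefficient is therefore a finite sum of terms $\lambda^{d/2+j}\int e^{-\lambda S_X}A_j\,dg$. Here $A_j$ is analytic, grows polynomially, and vanishes to order $2j$ on $KT/T$.

Use polar coordinates $B=r\omega$ in the fibers, allowing $r$ to have either sign. By Section S1, $\varrho=\operatorname{sgn}(r)\sqrt{S_X}$ is an analytic coordinate on each whole line. Integration over the compact bundle of unit spheres turns each integral into

$$\int_0^\infty e^{-\lambda\varrho^2}\varrho^{d+2j-1}A(\varrho)\,d\varrho,$$

with $A$ analytic on $\mathbb R$. The symmetry $(r,\omega)\mapsto(-r,-\omega)$ makes $A$ even. So the coefficient lies in $\mathcal B$, and its expansion has no positive powers of $\lambda$.

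The quadratic part of $S_X$ is $\|[B,X]\|^2$, with eigenvalues $\gamma(X)^2$ of multiplicity $m_\gamma^-$. Since $|\Pi/\Pi_0|(X)\propto\prod\gamma(X)^{(m_\gamma^++m_\gamma^-)/2}$, we get $v(\infty,X)=c_*w(X)$. The constant $c_*>0$ does not depend on $X$ or on $C$.

For $\tilde v$, choose $\xi=X$ and use $Y\cdot a=0$. As a Taylor series in $Y$,

$$\tilde v=\pi^{-n/2}\lambda^{n/2+1}\int_{\mathfrak a}db\int_0^\infty dt\;e^{-\lambda(|b|^2+t)}\,w(a)\,h(t;z,2a),\qquad a=X+ib. \tag{S8}$$

To justify this, note that $\theta$ is bounded below when $|z-X|$ is at most a small multiple of $1/(1+|b|)$. Cauchy's estimates then bound each Taylor coefficient $A(t,b)$ of $wh$ by a polynomial in $t$ and $|b|$. The corresponding double integral equals

$$\int_0^\infty d\tau\;e^{-\lambda\tau}\tau^{n/2}\int_{|b|\le1}A\big(\tau(1-|b|^2),\sqrt\tau\,b\big)\,db.$$

The inner integral is analytic and even in $\sqrt\tau$. So these coefficients also lie in $\mathcal B$ and have no positive powers of $\lambda$. Moreover $\tilde v(\infty,X)=w(X)$.

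#### Proof of Theorem 3

We now have an expansion $v-c_*\tilde v\sim\sum_{j\ge0}v_j\lambda^{-j}$, in which each $v_j$ is a Taylor series in $Y$. It is locally uniform in $X$. It may be differentiated term by term, because the derivatives of (S7) and (S8) have the same form. After clearing the poles along $\Sigma_0$, Eq. (S6) gives

$$4(j+\mathcal E_Y)v_j=\hat{\mathcal H}v_{j-1},\qquad v_{-1}=0. \tag{S9}$$

Thus $v_0$ does not depend on $Y$. It vanishes at $Y=0$, so it is zero. For $j\geq1$, the operator $j+\mathcal E_Y$ is injective on Taylor series, so every $v_j$ is zero.

Each Taylor coefficient of $v-c_*\tilde v$ is thus an element of $\mathcal B$ with zero expansion, and hence vanishes. Analyticity on the connected set $C+\mathfrak b$ gives $u=c_*\tilde u$. ∎

#### Multiplicities and constants

For class AII$+\eta_-$ we apply Theorem 3 to $-iH$. For the product we apply it to $\sqrt2\left(\begin{smallmatrix}0&M_1\\M_2&0\end{smallmatrix}\right)$, with $\kappa$ doubled. The block forms give the following data.

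| Ensemble | $V_+$ | $\gamma:\ (m^+_\gamma,m^-_\gamma)$ | $d$ |
|---|---|---|---|
| $\eta M$ | Hermitian blocks of sizes $p,q$ | $x_i-x_j$: $(\beta,0)$ for equal signs, $(0,\beta)$ otherwise | $\beta pq$ |
| AI$+\eta_-$ | complex Hermitian, size $N$ | $x_i-x_j$: $(2,2)$ | $N(N-1)$ |
| AII$+\eta_-$ | class CI, spectrum $\pm s_j$ | $s_i\pm s_j$: $(1,1)$; $2s_j$: $(1,0)$ | $n(n-1)$ |
| product | $M_1=M_2$ | $x_i-x_j$: $(\beta,0)$; $x_i+x_j$: $(0,\beta)$; $2x_j$: $(0,1)$ | $N+kN(N-1)$ |

In the last row $x_j=\epsilon_jz_j$. The set $\Sigma_0$ is empty in every row, and $\mathfrak b=0$ except in the third.

Every regular orbit contains a normal matrix. In the principal sector, the normal matrices with a given generic spectrum and given signs form one $K$-orbit. So the orbit density is the eigenvalue density.

In the third row, a real eigenvalue of $H$ would be doubly degenerate, so there are almost surely none. The Hermitian part of a generic normal representative of $-iH$ then has simple spectrum. Conjugating it into $\mathfrak a$ puts the anti-Hermitian part in $\mathfrak b$. The principal sector therefore has full measure in this class.

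At $z=X$, the orbit coordinates split $dH$ orthogonally into $dH_+$, $dY$, and $d$ further directions $B'=[B,X]\in V_-$. Along the orbit, $\|H\|^2=\|X\|^2+2\|B'\|^2+\cdots$. Laplace's method therefore gives, as $X\to\infty$ along a ray,

$$\rho(X)\sim2^{-d/2}(2\pi)^{-\dim\mathfrak b/2}\rho_+(X). \tag{S10}$$

Here $\rho_+$ is the ordered eigenvalue density of the Gaussian ensemble on $V_+$, and both densities refer to Euclidean measure.

For a Wigner–Dyson block of size $p$, we have $\rho_+=\mathcal N_p\,e^{-x\cdot x/2}|\Delta(x)|^\beta$, with the $\beta$ of that block [1]. For class CI, in the coordinates $s$, the Laguerre form of Selberg's integral gives

$$\rho_+=\frac{2^{n(n+1)/2}}{\prod_{j<n}j!}\,e^{-s\cdot s}\prod_js_j\prod_{i<j}(s_i^2-s_j^2).$$

In that case $dY=2^{n/2}\prod_j d\operatorname{Re}z_j$. Now compare Eq. (S10) with $\Phi[w](X)\sim e^{-\|X\|^2/2}w(X)$. This proves Eq. (6), and it proves Eqs. (4), (5) and (7) when all $z_j$ are real.

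### S4. Continuation through exceptional points

We now treat Theorems 1(a), 1(b) and 2. Let $P$ be the density with respect to the coefficients of the real monic polynomial whose roots are the $N$ eigenvalues. Then $\rho=2^m|\Delta|P$, with $\Delta(u)$ in the case of the product.

A *cell* is specified by the order of the real parts of the $z_j$, by which entries are real, paired or purely imaginary, and by the signs of the real entries. The purely imaginary case concerns only the product. Cells are connected, and together they have full measure. On each cell, $\rho$ is a finite sum of orbit densities, so Lemma 1 applies to it.

#### Reduction to a quadric

We consider two kinds of wall. At the first, one conjugate pair reaches the real axis, and we write it as $x\pm\sqrt D$. At the second, a negative eigenvalue $u_j=D$ of the product reaches zero. In this section, $\zeta$ denotes the remaining real coordinates.

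**Lemma 3.** Near a generic point of such a wall,

$$P(D,\zeta)=\int_{\mathbb R^{r+s}}\varphi(v,\zeta)\,\delta\big(Q(v)-D\big)\,dv. \tag{S11}$$

Here $\varphi$ is smooth and is a Schwartz function of $v$, locally uniformly in $\zeta$ together with its $\zeta$ derivatives. The form $Q$ has signature $(r,s)$ equal to

- $(1,\beta)$ for a pair in Theorem 1(a) or Theorem 2;
- $(3,2)$ for a pair in Theorem 1(b);
- $(1,1)$ for a vanishing eigenvalue in Theorem 2.

If $r=1$ and $D>0$, the two sheets of the quadric give separately the densities with signs $(+,-)$ and $(-,+)$. At the second kind of wall they give the signs $+$ and $-$.

*Proof.* Decompose $H$ into its spectral subspaces, keeping the colliding eigenvalues together. The decompositions form finitely many orbits of the full symmetry group. In a standard decomposition, the colliding block is $x+v$, where $v$ is traceless and $v^2=Q(v)$. Counting Hermitian and anti-Hermitian directions gives the first two signatures. At a vanishing eigenvalue, the block is a pair of real numbers and $Q$ is their product. The Krein signs are read off from the diagonal blocks on each sheet.

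Lebesgue measure factors into $dv\,d\zeta$, the invariant measure on decompositions, and a Jacobian. The Jacobian involves only differences between distinct clusters of eigenvalues. It is thus a positive analytic function of $(Q(v),\zeta)$. The same holds for the Jacobian between $(D,\zeta)$ and the polynomial coefficients.

Represent each decomposition, measurably, by a group element $g$ that minimizes $\|g\|+\|g^{-1}\|$. By semialgebraicity, this minimum is polynomially bounded by the norms of the spectral projections. These projections are contour integrals of the resolvent, so they are polynomially bounded by $\|H\|$. Hence

$$|v|+\|g^{\pm1}\|\le c(1+\|H\|)^c.$$

The integral of the Gaussian over decompositions is therefore smooth in $(v,\zeta)$, with rapidly decreasing derivatives. Multiplying it by the Jacobians and by a cutoff in $Q(v)$ gives $\varphi$. ∎

For $y>0$, let $P_0(y)$ be the integral (S11) at $D=-y^2$. Let $P_\pm(y)$ be the contributions of the two sheets at $D=y^2$. When $r=3$, define each of $P_\pm$ as half of the integral at $D=y^2$.

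**Lemma 4.** As $y\downarrow0$, the functions $P_0$ and $P_\pm$ have expansions $\sum_j(A_j+B_j\log y)y^j$, which may be differentiated term by term in $y$ and $\zeta$. As formal series, with $\log(\pm iy)=\log y\pm i\pi/2$,

$$P_0(y)=P_+(iy)+P_-(-iy). \tag{S12}$$

*Proof.* Write $\varphi$ as a polynomial times $e^{-|v|^2}$, plus a remainder that vanishes to arbitrarily high order at $v=0$.

For the first part, integrate out the angles in $\mathbb R^r$ and $\mathbb R^s$. Since $r$ is odd, there is one polynomial $R$ such that $P_+$, $P_-$ and $P_0$ are the integrals of

$$R(t,D)\,(t^2-D)^{s/2-1}e^{D-2t^2}\,dt$$

over $(y,\infty)$, $(-\infty,-y)$ and $\mathbb R$, respectively. These are confluent hypergeometric integrals, with convergent expansions of the stated form.

Rotate $y$ to $iy$ in the first integral and to $-iy$ in the second. Both finite endpoints move to $t=iy$, and the contours join into the line $iy+\mathbb R$. Both carry the principal branch of $(t^2+y^2)^{s/2-1}$, whose singularity at $iy$ is integrable. Cauchy's theorem moves this line to $\mathbb R$. This proves Eq. (S12) exactly for the first part.

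Split the remainder by a partition of unity that is homogeneous of degree zero and smooth away from the origin. For $r=1$, choose it to separate the two cones $Q\ge0$. For $r=3$, use the constants $1/2$. Let $q_\pm(D)$ be the resulting integrals (S11).

Away from the origin, $\partial_D$ lifts to the vector field $\nabla Q/|\nabla Q|^2$. Each integration by parts with this field lowers the order of vanishing by two. So $q_\pm$ have as many continuous derivatives at $D=0$ as we wish. The remainder contributes $q_\pm(y^2)$ to $P_\pm$ and $(q_++q_-)(-y^2)$ to $P_0$. It therefore satisfies Eq. (S12) to any prescribed order. ∎

#### Proof of Theorems 1 and 2

We use the following case of the uniqueness theorem of Baouendi and Goulaouic [15]. Let $\mathcal L(y,\zeta,\partial_\zeta)$ be an operator of order at most two, with coefficients analytic near $(0,\zeta_0)$, and let $c_0$ be a constant. Suppose that $f$ is smooth for $y\ge0$, vanishes to infinite order on $y=0$, and solves

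$$\big(y^2\partial_y^2+c_0+y^2\mathcal L\big)f=0. \tag{S13}$$

Then $f=0$ near $(0,\zeta_0)$.

We argue by induction on the number of conjugate pairs, adding the number of negative $u_j$ in the case of the product. Section S3 is the initial step.

In any other cell, let one pair approach the real axis, or let the negative $u_j$ of smallest modulus approach zero. Exactly one root $\alpha\in\Sigma$ vanishes at this wall, and it is proportional to $y$. By induction, $P_\pm(y)$ are given by the stated sums of wave packets.

These sums have *convergent* expansions at the wall. Indeed, Eq. (S2) has a simple pole in $y$, whose residue $k_\alpha s_\alpha$ has eigenvalues $\pm k_\alpha$. Since $2k_\alpha$ is an integer, $y^{k_\alpha}F$ has unipotent monodromy, of an order bounded independently of $a$. Gronwall's inequality gives $|y^{k_\alpha}F|\le ce^{c|a|}$ for bounded $\arg y$. The unipotence and the boundedness both survive the integration in Eq. (3). Thus $y^{k_\alpha}\Phi$ is a polynomial in $\log y$, with coefficients holomorphic in $(y,\zeta)$.

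By uniqueness of asymptotic expansions, the resulting convergent series for $P_\pm$ are those of Lemma 4. Define, by analytic continuation,

$$\tilde P(y)=P_+(iy)+P_-(-iy).$$

Both rotations stay in the domain of Lemma 2(b), so all branches remain principal.

At a wall of the first kind, the two terms list the pair in its two orders. In each term, the eigenvalue in the upper half-plane has the sign $+$. At a wall of the second kind, the two terms have $z_j=\pm iy$ with sign $\pm$, placed before the other imaginary entries. So $\tilde P$ is the expression claimed for $P$ in the new cell. In Theorem 1(b), the factor $1/2$ at each crossing cancels the factor $2^m$ in $\rho$.

By Lemma 4, $P_0-\tilde P$ vanishes to infinite order at $y=0$. So does

$$f=|\Delta|\,(P_0-\tilde P)/|\Pi|.$$

The first term of $f$ solves Eq. (10), by Lemma 1. The second is a combination of wave packets with constant coefficients, because the prefactors in Eqs. (4), (5) and (7) have constant phase on a cell. It solves Eq. (10) by Eq. (S5) and analytic continuation.

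In the coordinates $(y,\zeta)$, Eq. (10) takes the form (S13) with $c_0=-k_\alpha(k_\alpha-1)$. Hence $f=0$ near the wall. By Lemmas 1 and 2, $f$ is analytic on the connected cell, so it vanishes on the whole cell. This completes the induction. ∎
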